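\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\CAAR}{\mathrm{CAAR}}
\newcommand{\FCFS}{\mathrm{FCFS}}
\newcommand{\opt}{\mathrm{opt}}

\title{Queue-Aware Routing for LLM Classification:\\
Logarithmic Excess Cost on FCFS Servers and the Optimum over All Policies}
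\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Jasin and Lin optimize cascades of large language models (LLMs) on congested servers over congestion-aware adaptive routing (CAAR) policies, which never observe the queues. We remove this restriction. For every holding cost $h$, the CAAR optimum exceeds the optimum over all policies by at most twice its own holding cost, and doubling its capacities closes the gap. Both factors are sharp. When capacity binds and $h$ is small, CAAR exceeds the fluid value $F$ by order $\sqrt h$. If the fluid capacity prices are unique, as they are for almost all capacities, we reduce this excess to $O(h\log(1/h))$ by making the mixture of decision trees an affine function of the queue lengths. The servers remain first-come-first-served, and no job is held, reordered, or interrupted. This order is the best possible: the optimum over all policies is $F+(\kappa+o(1))h\log(1/h)$, where $\kappa>0$ is the value of an explicit covering program. If the prices are not unique, every policy has excess cost of order at least $\sqrt h$.
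\end{abstract}

\section{Introduction}

An organization that hosts several LLMs can classify a job by consulting them one after another until the evidence is sufficient. Each consultation costs a fee and occupies a server that other jobs need. The router must therefore weigh errors, fees, and delays together.

\citet{GJL}, henceforth GJL, solve this problem over CAAR policies, which react to a job's own outputs but not to the queues. Their main result (Theorems~1 and~2) shows that the best such policy solves a convex program and mixes decision trees that are cheapest at the congestion prices it induces. They leave queue-dependent policies aside, because the state would then include the evidence and queue position of every unfinished job.

An organization that runs its own servers can usually observe their queues. We therefore ask \emph{how far CAAR is from the best achievable cost, and how much of the difference can be recovered on the same first-come-first-served (FCFS) servers}. Table~\ref{tab:main} gives the answer for a small holding cost $h$. Dividing $h$ by $n$ is equivalent, after a change of time unit, to multiplying all arrival and service rates by $n$. The middle row thus reduces the excess cost rate of a system of size $n$ from order $\sqrt n$ to order $\log n$.

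\begin{table}[ht]
\centering
\caption{Optimal cost minus the fluid value $F$, as $h\downarrow0$.}
\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
Fluid prices & CAAR & FCFS with queue feedback & All policies\\
\midrule
Unique and zero & $O(h)$ & $O(h)$ & $O(h)$\\
Unique and nonzero & $\sim2\sigma^*\sqrt h$ & $\Theta(h\log(1/h))$ & $\sim\kappa h\log(1/h)$\\
Not unique & $\sim2\sigma^*\sqrt h$ & $\Theta(\sqrt h)$ & $\Theta(\sqrt h)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
First, we turn the optimality result of GJL within the CAAR class into two sharp guarantees against all policies. They hold for every instance and every $h$ (Theorem~\ref{thm:finite}).

Second, we improve the order of the CAAR excess cost in the same physical system (Theorem~\ref{thm:fcfs}). Each job still draws a decision tree on arrival and follows it through nonidling FCFS servers. Only the probabilities of the draw change. The logarithmic network bounds reviewed below rely on choosing what each server works on, which is not possible here.

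Third, we find the exact leading constant of the unrestricted optimum, for any number of types and models and any query depth (Theorem~\ref{thm:exact}). It is the size of the smallest stock of partly classified jobs that protects every scarce server against idleness. Together with a lower bound for nonunique prices, it shows that FCFS routing has the optimal order whenever a nonzero fluid price exists.

\paragraph{Organization of the paper.}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:prices} extends the price characterization to all policies. Section~\ref{sec:fcfs} gives the FCFS policy, and Section~\ref{sec:exact} gives the exact constant. Section~\ref{sec:compare} compares the policy classes, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

\subsection{Information acquisition under congestion}
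The closest work is GJL, from which we take the model, the tree representation, and the Bayesian recursion. \citet{Li} study sequential LLM queries without endogenous congestion. \citet{Alizamir} study queue-dependent stopping at one diagnostic server, and \citet{Saketos} learn when an LLM should defer to a congested expert.

\subsection{Static and dynamic control of queues}
\citet{BE} prove guarantees for static against dynamic pricing in a queue. For one server with a controlled arrival rate, \citet{QV} show that regret $\varepsilon$ requires mean queue length of order $1/\varepsilon$ under static control. Dynamic control needs only order $\log(1/\varepsilon)$ when the reward is not strictly concave-like at capacity. Their constants match for linear rewards, so the single-server case of our constant is essentially known. Our capacity-doubling statement is modeled on that of \citet{RT} for selfish routing.

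\subsection{Logarithmic backlogs in networks}
\citet{Neely} obtains logarithmic delay for utility maximization in one-hop networks using exponential Lyapunov functions. For general networks with finitely many actions and a unique Lagrange multiplier, \citet{HN} obtain a cost gap $O(1/V)$ with backlog $O(\log^2V)$. On our scale this is an excess of order $h\log^2(1/h)$. We use their uniqueness condition and adapt their device of virtual backlogs with occasional dropping. Logarithmic safety stocks also appear in heavy-traffic control \citep{Meyn}.

\citet{BKQ} find the optimal demand-loss exponent in closed assignment networks. Our potential in Appendix~\ref{app:exact} is a smoothed, open-network version of their scaled MaxWeight Lyapunov function, and the subset constraints in Corollary~\ref{cor:hall} parallel theirs. Our FCFS analysis uses the entropy that \citet{Bramson} introduced for FIFO fluid networks with constant input. We use it to stabilize a network whose input is controlled by feedback.

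\section{Model, Policies, and Objective}\label{sec:model}

\subsection{Jobs, service, and histories}
The primitives are those of GJL. Jobs of type $j\in[J]$ arrive in independent Poisson streams of rates $\lambda_j>0$, with total rate $\lambda$. Each job has a hidden binary label, and misclassifying it costs $b_j$. Model $m\in[M]$ is a single server with exponential service rate $\mu_m>0$ and fee $c_m>0$ per completed query. A job may query at most $L$ distinct models, and it costs $h>0$ per unit time while present.

Outputs are binary, and each value has positive probability under each label. They are conditionally independent given the label. Labels and outputs are independent across jobs and independent of arrivals and service times.

A \emph{history} $k$ consists of a type and the model--output pairs observed so far. Write $o_j$ for the empty history of type $j$. Querying an available model $m$ at $k$ gives output $a$ with probability $s_{kma}>0$ and leads to the history $kma$. Let $g_k$ be the expected penalty of the best classification at $k$. These quantities keep their meaning under queue-dependent decisions, because the likelihood of everything observed, as a function of the labels, factors over jobs. Throughout, $|\cdot|$ is the $\ell^1$ norm of a vector.

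\subsection{Three policy classes}
The system starts empty. Let $X_k(t)$ count the jobs present with history $k$.

\begin{definition}[Policies]
A \emph{policy} is a nonanticipative, possibly randomized rule that may classify any job at any time and that devotes a predictable fraction $u_{km}(t)\ge0$ of server $m$ to jobs with history $k$, subject to
\[
\sum_ku_{km}(t)\le1,\qquad \sum_mu_{km}(t)\le X_k(t-).
\]
A job moves from $k$ to $kma$ with intensity $\mu_mu_{km}(t)s_{kma}$.

An \emph{FCFS policy} assigns each job a decision tree on arrival, possibly using the queue lengths observed so far. The job then follows that tree to its end through nonidling FCFS servers, with no waiting elsewhere. A \emph{CAAR policy} is an FCFS policy that draws trees independently from a fixed mixture $z=(z_{jT})$.
\end{definition}

General policies may thus hold jobs at the router, reorder or preempt them, and share or idle servers.

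\subsection{The cost objective and the fluid benchmark}
Let $S_t$ be the expected penalties and fees incurred by time $t$. The cost of a policy $\pi$ is
\[
C_h(\pi):=\limsup_{t\to\infty}\frac1t\Big(S_t+h\int_0^t\E|X(t')|\,dt'\Big).
\]
Its infima over the three classes satisfy $C^{\opt}(h)\le C^{\FCFS}(h)\le C^{\CAAR}(h)$.

For type $j$ and tree $T$, let $\omega_{jT}$ be the expected penalty plus fees, and let $v_{jT}\in[0,1]^M$ be the vector of visit probabilities. A mixture has loads $\Lambda(z)=\sum_{j,T}\lambda_jz_{jT}v_{jT}$. Proposition~1 and Theorems~1 and~2 of GJL state that
\begin{equation}\label{eq:master}
C^{\CAAR}(h)=\min_{z:\Lambda(z)<\mu}\Big\{\sum_{j,T}\lambda_jz_{jT}\omega_{jT}+\sum_m\frac{h\Lambda_m(z)}{\mu_m-\Lambda_m(z)}\Big\},
\end{equation}
that the optimal loads $\Lambda^h$ are unique, and that every tree used at an optimum minimizes $\omega_{jT}+\theta^h\cdot v_{jT}$, where $\theta^h_m=h\mu_m/(\mu_m-\Lambda^h_m)^2$. Let $\Psi(h)$ be the holding-cost term of \eqref{eq:master} at the optimum.

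For prices $\theta\in\RR^M_+$, define the Bayesian recursion
\[
W_k(\theta)=\min\big\{g_k,\min_mG_{km}(\theta)\big\},\qquad
G_{km}(\theta)=c_m+\theta_m+\sum_as_{kma}W_{kma}(\theta),
\]
where $m$ ranges over the models available at $k$. Backward induction gives $W_{o_j}(\theta)=\min_T(\omega_{jT}+\theta\cdot v_{jT})$. By linear programming duality, the \emph{fluid value} is
\[
F:=\min_{z:\Lambda(z)\le\mu}\sum_{j,T}\lambda_jz_{jT}\omega_{jT}=\max_{\theta\ge0}D(\theta),
\qquad D(\theta):=\sum_j\lambda_jW_{o_j}(\theta)-\theta\cdot\mu .
\]
The maximizers are the \emph{fluid prices}. They form a compact set $\Theta^*$, because $W_{o_j}\le g_{o_j}$. In all asymptotic statements, $h\downarrow0$ and the other primitives are fixed.

\section{Congestion Prices under Arbitrary Policies}\label{sec:prices}

Let $n_{km}(t)$ and $n_{k0}(t)$ be the expected numbers of queries to $m$ and of classifications completed at history $k$ by time $t$. Define the \emph{loss} at prices $\theta$ by
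\[
\cL_t(\theta):=\sum_k(g_k-W_k)n_{k0}(t)+\sum_{k,m}(G_{km}-W_k)n_{km}(t)
+\sum_m\theta_m\Big(\mu_mt-\sum_kn_{km}(t)\Big).
\]
Every term is nonnegative. The last sum charges for idle capacity. Call a stopping or querying action \emph{tight} if its coefficient, $g_k-W_k$ or $G_{km}-W_k$, is zero. Call a tree tight for type $j$ if it takes tight actions at all histories it reaches. Equivalently, it minimizes $\omega_{jT}+\theta\cdot v_{jT}$.

\begin{lemma}[Price identity]\label{lem:identity}
For every policy, $t\ge0$, and $\theta\ge0$,
\[
S_t+\E[W(\theta)\cdot X(t)]=tD(\theta)+\cL_t(\theta).
\]
\end{lemma}

To approach $F$, a policy must therefore take tight actions and keep every server with a positive fluid price busy. A CAAR policy can keep a server busy only by letting its queue grow long.

\begin{proposition}[The cost of CAAR]\label{prop:caar}
Let $\sigma(\theta):=\sum_m\sqrt{\mu_m\theta_m}$ and $\sigma^*:=\max_{\theta\in\Theta^*}\sigma(\theta)$. Then
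\[
C^{\CAAR}(h)=F+2\sigma^*\sqrt h+o(\sqrt h),\qquad \Psi(h)=\sigma^*\sqrt h+o(\sqrt h).
\]
If $\Theta^*=\{0\}$, then $F\le C^{\opt}(h)\le C^{\CAAR}(h)\le F+O(h)$.
\end{proposition}

The identity also limits what any policy can gain over CAAR.

\begin{theorem}[Sharp guarantees against all policies]\label{thm:finite}
For every instance and every $h>0$:
\begin{enumerate}
\item[(i)] $C^{\CAAR}(h)-C^{\opt}(h)\le2\Psi(h)$.
\item[(ii)] The CAAR optimum with capacities $2\mu$ is at most $C^{\opt}(h)$ with capacities $\mu$.
\end{enumerate}
In neither statement can the factor $2$ be reduced.
\end{theorem}

\section{Queue-Length Feedback with FCFS Servers}\label{sec:fcfs}

This section and the next use the following condition.

\begin{assumption}[Unique nonzero prices]\label{ass:unique}
$\Theta^*=\{\theta\}$ with $\theta\ne0$.
\end{assumption}

The value $F$ is convex and piecewise affine in $\mu$, with subdifferential $-\Theta^*$. Prices are therefore unique for all $\mu$ outside finitely many hyperplanes. A unique price vector is nonzero exactly when $F>D(0)$, that is, when the capacity limits raise the fluid cost.

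Tightness now refers to $\theta$. The models in $\cB:=\{m:\theta_m>0\}$ are the \emph{bottlenecks}. Their loads can be moved in every direction using only tight trees.

\begin{lemma}[Steering with tight trees]\label{lem:steer}
Under Assumption~\ref{ass:unique}, there is a mixture $z^0$, supported on exactly the tight trees, whose loads satisfy $\Lambda^0_m=\mu_m$ for $m\in\cB$ and $\Lambda^0_m<\mu_m$ otherwise. There is also a linear map $\zeta$ such that, for all small $y\in\RR^{\cB}$, $z^0+\zeta(y)$ is a mixture of tight trees with load $\mu_m+y_m$ at each $m\in\cB$.
\end{lemma}

For $m,m'\in\cB$, let $\Gamma_{mm'}$ be the rate under $z^0$ of jobs that visit both models and visit $m'$ no later than $m$. In particular, $\Gamma_{mm}=\mu_m$. This matrix accounts for work that is bound for $m$ but still waiting at $m'$.

Let $Q_m$ be the number of jobs at model $m$. Given a gain $\eta>0$ and a scale $R>0$, put $\tau_m:=Q_m/(\mu_mR)$ and $\bar t:=2/\eta$. Let $\tau^*$ be the indicator vector of $\cB$. The policy repeats the following cycle, starting each time from an empty system.

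\begin{description}
\item[Step 1 (feedback).] Draw each arrival's tree from the mixture
\begin{equation}\label{eq:feedback}
z^0+\eta\,\zeta\big(\Gamma(\one-\tau_{\cB})\big).
\end{equation}
Go to Step~2 if $\max_m\tau_m\ge2$, or if $\|\tau-\tau^*\|_\infty>1/2$ once the cycle has lasted at least $\bar tR$.
\item[Step 2 (reset).] Classify new arrivals immediately until the system is empty.
\end{description}

\begin{theorem}[Logarithmic excess cost on FCFS servers]\label{thm:fcfs}
Under Assumption~\ref{ass:unique}, there are constants $\eta,K_0>0$ such that this policy with $R=K_0\log(1/h)$ has cost $F+O(h\log(1/h))$.
\end{theorem}

The product form behind \eqref{eq:master} is not available under feedback. Moreover, a decision can take a time of order $R$ to reach a downstream server, which is long enough for that server to empty. The proof shows that at a small gain the mix of jobs in each queue settles faster than the queue lengths move. All bottleneck queues then stay near their targets for a time exponential in $R$, so resets are rare.

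\section{The Optimal Cost over All Policies}\label{sec:exact}

Call a history \emph{reachable} if it is some $o_j$ or arises from one by tight queries. Let $\cA$ be the set of reachable histories at which some query is tight. Let $\cA_m$ contain the histories in $\cA$ at which querying $m$ is tight, together with an idle task $\varnothing$ if $\theta_m=0$. Each $\cA_m$ is nonempty by Lemma~\ref{lem:steer}.

Extend each $p\in\RR^{\cA}$ by zero to all other histories and to $\varnothing$. Define the indices
\[
I_{km}(p):=\sum_as_{kma}e^{p_k-p_{kma}},\qquad I_{\varnothing m}(p):=1,
\]
and the function
\[
H(p):=\sum_j\lambda_j\big(e^{-p_{o_j}}-1\big)+\sum_m\mu_m\Big(\min_{k\in\cA_m}I_{km}(p)-1\Big).
\]
If $p\ge0$ and $H(p)>0$, then $e^{-p\cdot X}$ drifts upward under every loss-free control. Since it is at most one, some loss is unavoidable, and that loss can be small only if $p\cdot X$ is large. This leads to the covering program
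\begin{equation}\label{eq:kappa}
\kappa:=\min\big\{|x|:\ x\in\RR_+^{\cA},\ \ p\cdot x\ge1\text{ for all }p\in\RR^{\cA}_+\text{ with }H(p)>0\big\}.
\end{equation}

\begin{theorem}[Exact leading term]\label{thm:exact}
Under Assumption~\ref{ass:unique}, $0<\kappa<\infty$ and
\[
C^{\opt}(h)=F+(\kappa+o(1))\,h\log(1/h).
\]
\end{theorem}

The upper bound needs no preemption. The router holds about $x_k\log(1/h)$ jobs at history $k$, where $x$ solves \eqref{eq:kappa}. A free server takes a job of smallest index $I_{km}(p)$, where the weights $p$ reflect current shortages.

With one query per job, the program is a finite linear program. For $\cU\subseteq\cB$, let $N(\cU)$ be the set of types for which querying some model in $\cU$ is tight. Write $\lambda(\cdot)$, $\mu(\cdot)$, and $x(\cdot)$ for sums over sets.

\begin{corollary}[One query]\label{cor:hall}
Under Assumption~\ref{ass:unique} with $L=1$, every nonempty $\cU\subseteq\cB$ has $\lambda(N(\cU))>\mu(\cU)$, and
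\[
\kappa=\min\Big\{|x|:\ x\ge0,\ \ x(N(\cU))\ge\frac1{\log(\lambda(N(\cU))/\mu(\cU))}\ \text{ for all nonempty }\cU\subseteq\cB\Big\}.
\]
\end{corollary}

\section{Comparison of the Policy Classes}\label{sec:compare}

Uniqueness of the prices is necessary for improving on the order of CAAR.

\begin{proposition}[Nonunique prices]\label{prop:sqrt}
If $\Theta^*$ has more than one point, then $C^{\opt}(h)\ge F+c\sqrt h$ for some $c>0$ and all small $h$.
\end{proposition}

Propositions~\ref{prop:caar} and~\ref{prop:sqrt} and Theorems~\ref{thm:fcfs} and~\ref{thm:exact} give every entry of Table~\ref{tab:main}. Under Assumption~\ref{ass:unique}, the policy of Section~\ref{sec:fcfs} recovers a fraction $1-O(\sqrt h\log(1/h))$ of the gap $C^{\CAAR}-C^{\opt}$. Holding and reordering jobs cannot improve the order of the excess cost further, although they can improve its constant.

\begin{proposition}[The constant for FCFS policies]\label{prop:sep}
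For every $M\ge2$, some instance with $M$ models satisfies Assumption~\ref{ass:unique} and
\[
\liminf_{h\downarrow0}\frac{C^{\FCFS}(h)-F}{C^{\opt}(h)-F}\ge\frac M2 .
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Prices identify which decision trees are worth using. CAAR chooses among these trees at random. Choosing among the tight trees according to the queue lengths reduces the excess cost from order $\sqrt h$ to order $h\log(1/h)$ whenever the fluid prices are unique and nonzero, and no policy achieves a smaller order.

We have not determined the best constant within the FCFS class, or the constant of the unrestricted optimum when prices are not unique. Our asymptotic error terms depend on the instance, and we make no claim that $\kappa$ can be computed in polynomial time.

\begin{thebibliography}{99}\small
\bibitem[Alizamir et~al.(2013)]{Alizamir} S. Alizamir, F. de V\'ericourt, P. Sun. Diagnostic accuracy under congestion. \emph{Management Science} 59, 2013.
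\bibitem[Banerjee et~al.(2018)]{BKQ} S. Banerjee, Y. Kanoria, P. Qian. State dependent control of closed queueing networks with application to ride-hailing. arXiv:1803.04959, 2018.
\bibitem[Bergquist and Elmachtoub(2023)]{BE} J. Bergquist, A. N. Elmachtoub. Static pricing guarantees for queueing systems. arXiv:2305.09168, 2023.
\bibitem[Bramson(1996)]{Bramson} M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems} 22, 1996.
\bibitem[Guo et~al.(2026)]{GJL} Y. Guo, S. Jasin, C.-A. Lin. Congestion-aware adaptive routing for LLM classification. arXiv:2611.31001, 2026.
\bibitem[Huang and Neely(2011)]{HN} L. Huang, M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. \emph{IEEE Transactions on Automatic Control} 56, 2011. arXiv:0904.3795.
\bibitem[Li et~al.(2026)]{Li} G. Li et al. Sequential sampling for binary classification: Two LLMs are (almost) all you need. arXiv:2604.01086, 2026.
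\bibitem[Meyn(2005)]{Meyn} S. P. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. \emph{Queueing Systems} 50, 2005.
\bibitem[Neely(2006)]{Neely} M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. \emph{IEEE Journal on Selected Areas in Communications} 24, 2006.
\bibitem[Qu and Varma(2026)]{QV} T. Qu, S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.
\bibitem[Roughgarden and Tardos(2002)]{RT} T. Roughgarden, \'E. Tardos. How bad is selfish routing? \emph{Journal of the ACM} 49, 2002.
\bibitem[Saketos et~al.(2026)]{Saketos} V. Saketos, W. Reveillard, A. Proutiere, S. Dalleiger, M. Xiao. To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128, 2026.
\end{thebibliography}

\appendix
\section*{Appendix: Proofs}
The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $h$, $R$, or time. In lower bounds they also do not depend on the policy.

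\section{Proofs of Results in Section~\ref{sec:prices}}\label{app:prices}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Summing the expected changes of $W\cdot X$ gives
\[
\E[W\cdot X(t)]=t\sum_j\lambda_jW_{o_j}+\sum_{k,m}n_{km}\Big(\sum_as_{kma}W_{kma}-W_k\Big)-\sum_kn_{k0}W_k .
\]
Add $S_t=\sum_kg_kn_{k0}+\sum_{k,m}c_mn_{km}$ and use the definitions of $G$ and $D$.
\end{proof}

\paragraph{Long-run averages.}
Since $W\ge0$, the identity gives $S_t\le tD(\theta)+\cL_t(\theta)$. We use this for upper bounds.

For lower bounds, fix a policy of finite cost. There are times $t_n\to\infty$ at which $\E|X(t_n)|$ is bounded. Pass to a subsequence along which $n_{km}(t)/t$, $n_{k0}(t)/t$, and $t^{-1}\int_0^t\E X$ converge. Call the limits $y_{km}$, $y_{k0}$, and $\bar X$. Then $\cL_t(\theta)/t$ has a limit $\bar\cL(\theta)$ along the same times, and
\begin{equation}\label{eq:lower}
C_h(\pi)\ge D(\theta)+\bar\cL(\theta)+h|\bar X|\qquad\text{for all }\theta\ge0 .
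\end{equation}
In particular, $C^{\opt}\ge F$. With $\Lambda_m:=\sum_ky_{km}$, the constraints on $u$ give
\begin{equation}\label{eq:inservice}
\Lambda_m\le\mu_m,\qquad |\bar X|\ge\sum_m\Lambda_m/\mu_m .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:caar}]
For every $\theta\ge0$ we have $\omega_{jT}\ge W_{o_j}(\theta)-\theta\cdot v_{jT}$. Hence
\[
C^{\CAAR}\ge D(\theta)+\sum_m\Big[\theta_m(\mu_m-\Lambda^h_m)+\frac{h\mu_m}{\mu_m-\Lambda_m^h}-h\Big]
\ge D(\theta)+2\sqrt h\,\sigma(\theta)-hM .
\]
Both inequalities are equalities at $\theta^h$. Thus $\theta^h$ maximizes $D+2\sqrt h\,\sigma$, and
\begin{equation}\label{eq:caar}
\Psi(h)=\sqrt h\,\sigma(\theta^h)-hM,\qquad C^{\CAAR}(h)=D(\theta^h)+2\Psi(h)+hM .
\end{equation}
Because $D(\theta)\le K-\theta\cdot\mu$, the vectors $\theta^h$ stay bounded as $h\downarrow0$. Consequently $D(\theta^h)\to F$, and all their limit points lie in $\Theta^*$. Maximality and $D(\theta^h)\le F$ give $\sigma(\theta^h)\ge\sigma^*$, so $\sigma(\theta^h)\to\sigma^*$. The expansions follow from \eqref{eq:caar} and
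\[
F+2\sqrt h\,\sigma^*\le C^{\CAAR}+hM\le F+2\sqrt h\,\sigma(\theta^h).
\]
If $\Theta^*=\{0\}$, the concave piecewise affine function $D$ satisfies $D(\theta)\le F-c|\theta|$. Then $D(\theta)+2\sqrt h\,\sigma(\theta)\le F+h|\mu|/c$ for all $\theta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Apply \eqref{eq:lower} at $\theta^h$. By \eqref{eq:inservice} and $\theta_m^h\ge h/\mu_m$,
\[
C_h(\pi)\ge D(\theta^h)+\sum_m\big[\theta^h_m(\mu_m-\Lambda_m)+h\Lambda_m/\mu_m\big]\ge D(\theta^h)+hM .
\]
Now use \eqref{eq:caar}.

(ii) Since $\E|X(t_n)|$ is bounded, the rates $y$ conserve flow at every history. At each history with positive flow, choose an action with probability proportional to its rate. Sampling these choices on arrival defines a tree mixture. By induction on depth it has the same rates $y$, and hence the same penalties, fees, and loads. With capacities $2\mu$, its holding cost is
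\[
\sum_m\frac{h\Lambda_m}{2\mu_m-\Lambda_m}\le\sum_m\frac{h\Lambda_m}{\mu_m}\le h|\bar X| .
\]

For sharpness, take one type with prior $1/2$ and penalty $12$. Take one model with accuracy $3/4$ under each label, fee $1$, and rate $1$. Stopping costs $6$ and querying costs $4$. If $\lambda>1$, the unique fluid price is $2$. Proposition~\ref{prop:caar} and Theorem~\ref{thm:fcfs} then give $(C^{\CAAR}-C^{\opt})/\Psi\to2$ as $h\downarrow0$.

Next let $h=1$ in this instance. Querying exactly those jobs that find the server free saves $\lambda/(1+\lambda)$ per unit time relative to always stopping. With capacity $\mu'\in[1,2)$, CAAR saves at most
\[
\max_{0\le\Lambda<\mu'}\Big\{2\Lambda-\frac{\Lambda}{\mu'-\Lambda}\Big\}=(\sqrt{2\mu'}-1)^2<1 .
\]
This is less than $\lambda/(1+\lambda)$ for large $\lambda$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:fcfs}}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
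Let $\cZ$ be the polytope of mixtures of tight trees, and put
\[
\cC:=\{\Lambda(z)+q:\ z\in\cZ,\ q\ge0,\ q_{\cB}=0\}.
\]
We claim that
\begin{equation}\label{eq:interior}
\mu\in\operatorname{int}\cC .
\end{equation}
Otherwise some $d\ne0$ satisfies $d\cdot y\ge d\cdot\mu$ for all $y\in\cC$. Then $d_m\ge0$ for $m\notin\cB$, so $\theta+\varepsilon d\ge0$ for small $\varepsilon>0$. For small $\varepsilon$, only tight trees can be cheapest at these prices. Therefore
\[
D(\theta+\varepsilon d)=F+\varepsilon\Big(\min_{z\in\cZ}d\cdot\Lambda(z)-d\cdot\mu\Big)\ge F,
\]
contradicting uniqueness.

A linear map sends the relative interior of a convex set onto the relative interior of its image. Hence $\mu=\Lambda(z^0)+q$ with $z^0$ in the relative interior of $\cZ$ and $q_m>0$ for $m\notin\cB$. By \eqref{eq:interior}, $\Lambda_{\cB}$ maps the linear span of $\cZ-z^0$ onto $\RR^{\cB}$. Take $\zeta$ to be a right inverse.
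\end{proof}

\paragraph{Fluid paths.}
Consider an auxiliary network that uses \eqref{eq:feedback} forever, with each $\tau_m$ replaced by $\min\{\tau_m,2\}$. For small $\eta$ this is always a mixture of tight trees. The auxiliary network agrees with our policy until Step~1 ends.

For the analysis, sample each job's outputs on arrival. This fixes its route $r$, a sequence of distinct models. Keep the nonempty routes that have positive rate $\alpha_r$ under $z^0$. No other nonempty route can occur, because $z^0$ uses every tight tree. Under feedback, route $r$ has a continuous arrival intensity $\alpha_r(\tau)$ with $|\alpha_r(\tau)-\alpha_r|\le K\eta$. If $\one_r\in\RR^{\cB}$ indicates the bottlenecks on $r$, then
\begin{equation}\label{eq:pd}
\Gamma+\Gamma^{\top}=\operatorname{diag}(\mu_{\cB})+\sum_r\alpha_r\one_r\one_r^{\top}
\quad\text{is positive definite.}
\end{equation}

A \emph{class} $i=(r,\ell)$ is a route together with a stage. Let $m(i)$ be its model and put $\alpha_i:=\alpha_r$. Write $i\in m$ when $m(i)=m$, so that $\sum_{i\in m}\alpha_i=\Lambda^0_m$.

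A \emph{fluid path} consists of initial contents $Z_i(0)$ and nondecreasing Lipschitz functions $A_i,O_i$ on $[0,\infty)$ that vanish at zero. These are the cumulative input and output of class $i$. We put $Z_i=Z_i(0)+A_i-O_i$ and $\tau_m=\sum_{i\in m}Z_i/\mu_m$, and require $Z_i\ge0$ and:
\begin{enumerate}
\item[(F1)] $\dot A_{(r,1)}=\alpha_r(\tau)$ and $A_{(r,\ell+1)}=O_{(r,\ell)}$.
\item[(F2)] $U_m(t):=\mu_mt-\sum_{i\in m}O_i(t)$ is nondecreasing, and is constant on intervals where $\tau_m>0$.
\item[(F3)] $O_i(t+\tau_{m(i)}(t))=Z_i(0)+A_i(t)$.
\end{enumerate}
Condition (F3) expresses FCFS service.

\begin{lemma}[Fluid stability]\label{lem:fluid}
The following holds for all sufficiently small $\eta$. Suppose a fluid path satisfies either (a) $\tau(0)=0$, or (b) $\|\tau-\tau^*\|_\infty\le1/2$ on $[0,\bar t]$. Then $\max_m\tau_m<2$ on $[0,2\bar t]$, and $\|\tau-\tau^*\|_\infty\le1/4$ on $[\bar t,2\bar t]$.
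\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\eta$ or on the path. All rates $\dot A_i,\dot O_i$ are uniformly bounded. Let $t_1$ be the smaller of $2\bar t$ and the first time at which $\max_m\tau_m=2$.

\emph{Step 1: entropy dissipation.}
Put $\nu_m:=1+\dot\tau_m$, so that $\mu_m\nu_m=\sum_{i\in m}\dot A_i+\dot U_m\ge0$. At almost every time, either $\tau_m=0$ and $\nu_m=1$, or $\sum_{i\in m}\dot A_i=\mu_m\nu_m$. Differentiating (F3) gives
\begin{equation}\label{eq:fifo}
\nu_m(t)\,\dot O_i(t+\tau_m(t))=\dot A_i(t)\qquad(i\in m)
\end{equation}
almost everywhere, with the left side read as zero where $\nu_m=0$.

Let $\psi(x)=x\log x-x+1$. On bounded subsets of $[0,\infty)$ it lies between two positive multiples of $(x-1)^2$. Following \citet{Bramson}, define
\[
\cE(t):=\sum_i\int_t^{t+\tau_{m(i)}(t)}\alpha_i\psi(\dot O_i/\alpha_i)+\sum_m(\mu_m-\Lambda^0_m)\tau_m(t)\ \ge0 .
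\]
By \eqref{eq:fifo}, the upper limit of the $i$th integral contributes to $\dot\cE$ the term
\[
\nu_m\alpha_i\psi\Big(\frac{\dot A_i}{\nu_m\alpha_i}\Big)=\alpha_i\psi(\dot A_i/\alpha_i)-\dot A_i\log\nu_m+\alpha_i(\nu_m-1).
\]
Both sides are read as zero where $\nu_m=0$. Summing over classes gives
\[
\dot\cE=\sum_i\alpha_i\big[\psi(\dot A_i/\alpha_i)-\psi(\dot O_i/\alpha_i)\big]-\sum_m\mu_m\psi(\nu_m).
\]
The first sum telescopes along each route by (F1). The entry term is $O(\eta^2)$ and the exit term is nonpositive. Hence
\begin{equation}\label{eq:diss}
\dot\cE\le K\eta^2-c|\dot\tau|^2 .
\end{equation}

\emph{Step 2: the entropy becomes small.}
Let $\cQ(t):=\sum_i\int_t^{t+\tau_{m(i)}(t)}(\dot O_i-\alpha_i)^2$. By (F3),
\begin{equation}\label{eq:content}
Z_i(t)-\alpha_i\tau_{m(i)}(t)=\int_t^{t+\tau_{m(i)}(t)}(\dot O_i-\alpha_i).
\end{equation}
Sum over $i\in m$ and apply Cauchy--Schwarz to get $(\mu_m-\Lambda_m^0)^2\tau_m^2\le K\tau_m\cQ$. Thus $\tau_m\le K\cQ$ for $m\notin\cB$, and therefore $c\cQ\le\cE\le K\cQ$.

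We also have
\[
\nu_m(t)\big(\dot O_i(t+\tau_m(t))-\alpha_i\big)^2\le K\big[(\dot A_i(t)-\alpha_i)^2+\dot\tau_m(t)^2\big].
\]
For $\nu_m\ge1/2$ this follows from \eqref{eq:fifo}. For $\nu_m<1/2$ the left side is bounded and $\dot\tau_m^2\ge1/4$. Now let $2\le t'\le t\le t_1$. The nondecreasing Lipschitz map $u\mapsto u+\tau_m(u)$ sends $[t'-2,t]$ onto an interval containing $[t',t+\tau_m(t)]$. A change of variables gives
\[
\int_{t'}^{t+\tau_m(t)}(\dot O_i-\alpha_i)^2\le K\int_{t'-2}^t\big[(\dot A_i-\alpha_i)^2+|\dot\tau|^2\big].
\]
Start with $t'=t$ and apply this bound backward along the route, using (F1). After at most $L$ applications we reach the external input. For $2L\le t\le t_1$, this and \eqref{eq:diss} give
\[
\cE(t)\le K\eta^2+K\int_{t-2L}^t|\dot\tau|^2\le K\eta^2+K\big[\cE(t-2L)-\cE(t)\big].
\]
Hence $\cE(t)\le(1-c)\cE(t-2L)+K\eta^2$. Also $\cE\le\cE(0)+K\eta^2$ on $[0,2L]$. Iterating,
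\[
\cE(t)\le K\big(\eta^2+e^{-ct}\cE(0)\big),\qquad 0\le t\le t_1 .
\]
In case (a), $\cE(0)=0$, and we set $t_0=0$. In case (b), $\cE(0)\le K$ and $t_1>\bar t$, and we set $t_0=1/\eta$. In both cases $\cE\le K\eta^2$ on $[t_0,t_1]$. By \eqref{eq:content}, \eqref{eq:diss}, and $t_1\le4/\eta$, we have on this interval
\begin{equation}\label{eq:collapse}
Z_i=\alpha_i\tau_{m(i)}+O(\eta),\qquad \tau_m=O(\eta^2)\ \ (m\notin\cB),\qquad \int_{t_0}^{t_1}|\dot\tau|^2\le K\eta .
\end{equation}

\emph{Step 3: the slow motion of the queue lengths.}
For $m\in\cB$, let $w_m$ be the total content of the classes whose remaining route, including the current stage, contains $m$. On $[t_0,t_1]$, \eqref{eq:collapse} and the definition of $\Gamma$ give $w=\Gamma\tau_{\cB}+O(\eta)$. Work for $m$ enters at the load of the current mixture and leaves at rate $\mu_m-\dot U_m$. By Lemma~\ref{lem:steer},
\begin{equation}\label{eq:work}
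\dot w=\eta\,\Gamma(\one-\tau_{\cB})+\dot U_{\cB}.
\end{equation}
We claim that, uniformly over the paths in the lemma,
\begin{equation}\label{eq:slow}
\sup_{t_0\le t\le t_1}\big\|\tau(t)-\tau^*-e^{-\eta(t-t_0)}(\tau(t_0)-\tau^*)\big\|_\infty\longrightarrow0\qquad(\eta\downarrow0).
\end{equation}
The coordinates outside $\cB$ are covered by \eqref{eq:collapse}. For the others, take any sequence of paths with $\eta\downarrow0$, and consider $s\mapsto\tau_{\cB}(\min\{t_0+s/\eta,t_1\})$ on $[0,4]$. These functions are bounded, and their derivatives are bounded in $L^2$ by \eqref{eq:collapse}. Along a subsequence they converge uniformly to an absolutely continuous $\hat\tau\ge0$, and $\eta(t_1-t_0)$ converges to some $s_1$.

Integrate \eqref{eq:work} and pass to the limit. On $[0,s_1]$ we obtain
\[
\Gamma\big(\hat\tau(s)-\hat\tau(0)\big)=\int_0^s\Gamma(\one-\hat\tau)+\hat U(s).
\]
This equation shows that $\hat U$ is absolutely continuous. By (F2) and uniform convergence, $\hat U_m$ is nondecreasing and is locally constant where $\hat\tau_m>0$.

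Put $\xi:=\hat\tau'-(\one-\hat\tau)$, so that $\Gamma\xi=\hat U'$. At almost every $s$ with $\hat U'_m>0$, we have $\hat\tau_m=\hat\tau_m'=0$, and so $\xi_m=-1$. Therefore $\xi\cdot\Gamma\xi=-\sum_m\hat U'_m\le0$, and \eqref{eq:pd} forces $\xi=0$ almost everywhere. Thus $\hat\tau(s)-\one=e^{-s}(\hat\tau(0)-\one)$ on $[0,s_1]$. This proves \eqref{eq:slow}.

By \eqref{eq:slow}, $\max_m\tau_m\le3/2+o(1)$ up to $t_1$, so $t_1=2\bar t$ for small $\eta$. On $[\bar t,2\bar t]$, the distance from $\tau^*$ is at most $e^{-2}+o(1)$ in case (a) and at most $e^{-1}/2+o(1)$ in case (b). Both are less than $1/4$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fcfs}]
Fix $\eta$ as in Lemma~\ref{lem:fluid}. In the auxiliary network, generate the completions at $m$ by a Poisson process of rate $\mu_m$ whose points are ignored when the queue is empty. Consider these Poisson processes together with the route arrival processes.

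Call a time $t$ \emph{$\varepsilon$-calm} if, on every subinterval of $[t,t+R/\varepsilon]$, the increment of each of these processes is within $\varepsilon R$ of its integrated intensity. The intensities are bounded. By the exponential martingale inequality for counting processes, a fixed time fails to be calm with probability at most $Ke^{-cR}$, with constants depending on $\varepsilon$.

We claim that there are $\varepsilon$ and $R_0$ with the following property. For $R\ge R_0$, the path started at any calm time, with time and job counts divided by $R$, satisfies the implication of Lemma~\ref{lem:fluid} with $1/2$ in place of $1/4$.

If not, take counterexamples with $\varepsilon\to0$ and $R\to\infty$, all satisfying the same hypothesis (a) or (b). Their scaled initial contents are bounded. Their scaled inputs and outputs are Lipschitz up to an additive error $\varepsilon$. A subsequence therefore converges uniformly on compact intervals. The limit satisfies (F1) by continuity of $\alpha_r(\cdot)$. It satisfies (F2) because $U_m$ is the limit of the scaled number of ignored points.

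For (F3), note that the $Q_m(t)$ jobs present at time $t$ leave at the next $Q_m(t)$ points of the server's Poisson process. The last of these occurs at time $t+Q_m(t)/\mu_m+O(\varepsilon R)$. At that moment, the output of each class at $m$ equals its initial content plus its input up to $t$. Scaling gives (F3). The limit is thus a fluid path satisfying (a) or (b). Lemma~\ref{lem:fluid} and uniform convergence now contradict the choice of the counterexamples.

Fix this $\varepsilon$. If the times $n\bar tR$ for $0\le n<N$ are all calm, then Step~1 lasts at least $N\bar tR$: use (a) for $n=0$ and then (b) inductively. A union bound shows that the expected length of a cycle is at least $cRe^{cR}$ for large $R$.

During Step~1, all jobs follow tight trees. After the first $\bar tR$ time units, all bottlenecks are also busy, so no further loss accrues in Step~1. The system never holds more than $KR$ jobs. In Step~2, each of them needs at most $L$ services, and completions occur at rate at least $\min_m\mu_m$. The expected length of Step~2 is therefore at most $KR$. Loss accrues at a bounded expected rate, so the expected loss per cycle is at most $KR$.

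Cycles are independent and identically distributed. The renewal-reward theorem gives $\limsup_t\cL_t(\theta)/t\le Ke^{-cR}$. By Lemma~\ref{lem:identity}, the cost is at most $F+Ke^{-cR}+KhR$. Take $R=c^{-1}\log(1/h)$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:exact}}\label{app:exact}

We represent voluntary stopping by an artificial server $0$ of rate $\mu_0:=2\lambda$. Its task set $\cA_0$ contains $\varnothing$ and the histories in $\cA$ at which stopping is tight. Put $I_{k0}(p):=e^{p_k}$ and
\[
\widetilde H(p):=H(p)+\mu_0\Big(\min_{k\in\cA_0}I_{k0}(p)-1\Big).
\]
Then $\widetilde H(p)=H(p)$ for $p\ge0$.

\begin{lemma}\label{lem:H}
Under Assumption~\ref{ass:unique}:
\begin{enumerate}
\item[(i)] $\widetilde H(p)<0$ for all sufficiently small nonzero $p\in\RR^{\cA}$.
\item[(ii)] If $p\ge0$, $p\ne0$, and $H(tp)\le0$ for some $t>1$, then $H(p)<0$.
\item[(iii)] The minimum in \eqref{eq:kappa} is attained, and $0<\kappa<\infty$.
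\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d_0:=\min_{k\in\cA_0}p_k\le0$. For $m\ge1$, let $d_m:=\min_{k\in\cA_m}(p_k-\sum_as_{kma}p_{kma})$, where the idle task contributes zero. Write $d=(d_1,\dots,d_M)$, and note that $d_m\le0$ for $m\notin\cB$. Then
\[
\widetilde H(p)=-\ell(p)+O(|p|^2),\qquad \ell(p):=\sum_j\lambda_jp_{o_j}-d\cdot\mu-\mu_0d_0 .
\]
The function $\ell$ is continuous and positively homogeneous. It suffices to show that $\ell(p)\le0$ implies $p=0$.

Put $\hat p_k:=p_k-d_0$ on reachable histories. Then $\hat p_k\ge0$ wherever stopping is tight, and
\begin{equation}\label{eq:super}
\hat p_k\ge d_m+\sum_as_{kma}\hat p_{kma}\qquad\text{wherever querying $m$ is tight.}
\end{equation}
Backward induction gives $\hat p_{o_j}\ge d\cdot v_{jT}$ for every tight tree. For every $y\in\cC$, it follows that
\[
d\cdot y\le\sum_j\lambda_j\hat p_{o_j}=\ell(p)+d\cdot\mu+\lambda d_0\le d\cdot\mu .
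\]
By \eqref{eq:interior}, $d=0$. Backward induction now gives $\hat p\ge0$, and the last display gives $\hat p_{o_j}=0$ for all $j$. Since every $s_{kma}$ is positive, forward induction in \eqref{eq:super} gives $\hat p=0$. A deepest reachable history lies outside $\cA$ and has $p_k=0$. Hence $d_0=0$ and $p=0$.

(ii) Fix tasks attaining the minima in $H(tp)$. Let $f(u)$ be the expression for $H(up)$ with these tasks in place of the minima. It is a positive combination of terms $e^{u\delta}-1$, with $f(0)=0$ and $f(t)\le0$. If some exponent $\delta$ is nonzero, then $f$ is strictly convex, and $H(p)\le f(1)<0$.

Otherwise every $p_{o_j}$ is zero and every chosen index equals one. Take a shallowest history at which $p$ is positive. It has the form $kma$ with $k\in\cA_m$ and $p_k=0$. Then $I_{km}(p)<1$, and again $H(p)<0$.

(iii) By (i), a large multiple of $\one$ is feasible. The feasible set is closed, so the minimum is attained. Next let $p_k=t(L-\text{depth of }k)$ on $\cA$. Every query task has index at least $e^t$, so $H(p)\ge-\lambda+\mu(\cB)(e^t-1)>0$ for large $t$. Thus $x=0$ is infeasible.
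\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}: lower bound]
Fix a policy of finite cost. Let $\beta(t)$ be the sum of the efforts $u_{km}(t)$ with $k\notin\cA_m$ and the idle fractions of the bottlenecks. Nontight queries and bottleneck idleness have positive loss coefficients. A job queried at an unreachable history has already completed a nontight query, and it completes at most $L$ queries in all. Since $n_{km}(t)=\mu_m\E\int_0^tu_{km}$, it follows that $\E\int_0^t\beta\le K\cL_t(\theta)$.

Fix $p\ge0$ with $H(p)>0$, and let $f(X)=e^{-p\cdot X}\le1$. Classifying a job cannot decrease $f$. Arrivals and completions give it the drift
\[
f(X)\Big[\sum_j\lambda_j(e^{-p_{o_j}}-1)+\sum_{k,m}\mu_mu_{km}(I_{km}(p)-1)\Big]\ge H(p)f(X)-K_p\beta ,
\]
where $K_p$ depends only on $p$ and the instance. Integrate, take expectations, and divide by $t$. Since $f$ is bounded, Jensen's inequality gives
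\begin{equation}\label{eq:cover}
H(p)\,e^{-p\cdot\bar X}\le K_p\bar\cL(\theta).
\end{equation}

Suppose some policies have cost at most $F+\kappa'h\log(1/h)$ along a sequence $h\downarrow0$. By \eqref{eq:lower}, they satisfy $|\bar X|\le\kappa'\log(1/h)$ and $\bar\cL(\theta)\le\kappa'h\log(1/h)$. Let $x$ be a limit point of $\bar X_{\cA}/\log(1/h)$. Taking logarithms in \eqref{eq:cover} shows that $p\cdot x\ge1$ for every $p\ge0$ with $H(p)>0$. Hence $\kappa\le|x|\le\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}: upper bound]
\emph{Step 1: a potential.}
Let $x^o$ solve \eqref{eq:kappa}, and fix $x^*$ with $x_k^*>x_k^o$ for all $k\in\cA$. Put $P_0:=\{p\ge0:p\cdot x^*\le1\}$. For nonzero $p\in P_0$, some $t>1$ has $tp\cdot x^o<1$. Feasibility of $x^o$ gives $H(tp)\le0$, and Lemma~\ref{lem:H}(ii) gives $H(p)<0$.

Let $\mathbf e_k$ be the unit vectors of $\RR^{\cA}$. Let $P$ be the simplex with vertices $p^k:=\mathbf e_k/x_k^*$ for $k\in\cA$ and $p^0:=-\delta\one$. For small $\delta>0$,
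\begin{equation}\label{eq:negative}
\widetilde H<0\quad\text{on }P\setminus\{0\}.
\end{equation}
Indeed, counterexamples for $\delta\downarrow0$ would stay away from zero by Lemma~\ref{lem:H}(i). They would then accumulate at a nonzero point of $P_0$ with $H\ge0$. Fix such a $\delta$, and then fix $\varepsilon\in(0,1/3)$. Constants below may depend on $x^*$, $\delta$, and $\varepsilon$.

With $\varepsilon':=\varepsilon/\log(1+\#\cA)$ and $i$ ranging over the vertices, define
\[
\gamma_0(x):=\max_ip^i\cdot(x^*-x),\qquad
\gamma(x):=\varepsilon'\log\sum_i\exp\big(p^i\cdot(x^*-x)/\varepsilon'\big).
\]
Then $\gamma_0\le\gamma\le\gamma_0+\varepsilon$. Also $\gamma_0(x)\ge c|x-x^*|$, because zero is interior to $P$. The function $\gamma$ is convex, and $p(x):=-\nabla\gamma(x)$ is Lipschitz with values in $P$. When $\gamma_0(x)\ge2\varepsilon$, convexity gives
\[
p(x)\cdot(x^*-x)\ge\gamma(x)-\gamma(x^*)\ge\gamma_0(x)/2\ge c|x-x^*| .
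\]
Thus $p(x)$ is bounded away from zero on this set. By \eqref{eq:negative} and compactness,
\begin{equation}\label{eq:outside}
\widetilde H(p(x))\le-c\qquad\text{whenever }\gamma(x)\ge3\varepsilon .
\end{equation}

\emph{Step 2: a virtual system.}
Put $R:=\log(1/h)/(1-3\varepsilon)$. The virtual state consists of counters $Y\in\mathbb Z^{\cA}$, which may be negative, and a current task $k_m$ for each server $m=0,\dots,M$. Initially $Y=0$ and all tasks are idle. Set $\mathbf e_k=0$ for $k\notin\cA$.

A type-$j$ arrival adds $\mathbf e_{o_j}$ to $Y$. The task of server $m$, whether idle or not, ends at rate $\mu_m$. If it was a query, $\mathbf e_{k_mma}$ is added with probability $s_{k_mma}$. The server then selects $k'\in\cA_m$ minimizing $I_{k'm}(p)$, where $p=p(Y/R)$ is evaluated just before the transition. Finally, $\mathbf e_{k'}$ is subtracted from $Y$.

Let $\varphi_{km}(p):=e^{-p_k}I_{km}(p)$. On $P$, these functions are Lipschitz and are bounded above and away from zero. Define
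\[
\Phi:=e^{R\gamma(Y/R)}\prod_{m=0}^M\varphi_{k_mm}(p(Y/R)).
\]
With the tasks held fixed, a bounded jump $\Delta$ of $Y$ multiplies $\Phi$ by $e^{-p\cdot\Delta}(1+O(1/R))$, uniformly in the state. When the task of server $m$ ends, the expected multiplier is therefore
\[
\varphi_{k_mm}(p)\,e^{p_{k'}}\cdot\frac{\varphi_{k'm}(p)}{\varphi_{k_mm}(p)}+O(1/R)=I_{k'm}(p)+O(1/R).
\]
Hence the drift of $\Phi$ is $(\widetilde H(p)+O(1/R))\Phi$. By \eqref{eq:outside}, it is at most $-c\Phi+Ke^{3\varepsilon R}$ for large $R$. Dynkin's formula applies, because jumps occur at a bounded rate and change $\Phi$ by bounded factors. It gives
\[
\limsup_{t\to\infty}\E e^{R\gamma(Y(t)/R)}\le Ke^{3\varepsilon R}.
\]
The vertex $p^k$ gives $R\gamma(Y/R)\ge R-Y_k/x_k^*$, so $\limsup_t\E e^{-Y_k/x_k^*}\le Kh$. The vertex $p^0$ gives $R\gamma(Y/R)\ge\delta(\one\cdot Y-R|x^*|)$, to which we apply Jensen's inequality. We conclude that
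\begin{equation}\label{eq:virtual}
\limsup_t\big(\Pp(Y_k\le0)+\E Y_k^-\big)\le Kh,\qquad
\limsup_t\E[\one\cdot Y]\le R\big(|x^*|+3\varepsilon/\delta\big)+K .
\end{equation}

\emph{Step 3: implementation.}
The router keeps exactly $Y_k^+$ tokens waiting at each $k\in\cA$. A token is either a real job or a fictitious one. A server that selects $k$ takes a waiting token if there is one, and otherwise creates a fictitious token. The service time and output of a fictitious token are simulated while the physical server idles. Idle tasks and the tasks of server $0$ use simulated exponential clocks.

A token leaves when it reaches a history outside $\cA$ or finishes at server $0$. If it is real, it is classified, and this action is tight. A token that reaches $k\in\cA$ while $Y_k<0$ is \emph{discarded}, which for a real job also means classification. These rules preserve the token counts and define a policy under which $Y$ evolves as in Step~2.

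Each creation raises $\sum_kY_k^-$ by one, each discard lowers it by one, and nothing else changes it. There are thus no more discards than creations. A creation at $k$ requires $Y_k\le0$ just before the transition, so by \eqref{eq:virtual} creations have long-run rate at most $Kh$.

Apart from the initial idle tasks, loss arises only from discards and from serving fictitious tokens. Each such token receives at most $L$ queries. Hence $\limsup_t\cL_t(\theta)/t\le Kh$. The number of real jobs is at most $\one\cdot Y+\sum_kY_k^-+M+1$. Lemma~\ref{lem:identity} and \eqref{eq:virtual} give
\[
\limsup_{h\downarrow0}\frac{C^{\opt}(h)-F}{h\log(1/h)}\le\frac{|x^*|+3\varepsilon/\delta}{1-3\varepsilon}.
\]
Let $\varepsilon\downarrow0$, and then let $x^*\downarrow x^o$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hall}]
Here $\cA$ is a set of types. For $p\ge0$,
\[
H(p)=\sum_{j\in\cA}\lambda_j(e^{-p_j}-1)+\sum_{m\in\cB}\mu_m\Big(\min_{j\in N(\{m\})}e^{p_j}-1\Big).
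\]
For nonempty $\cJ\subseteq\cA$, let $\cU_{\cJ}:=\{m\in\cB:N(\{m\})\subseteq\cJ\}$. Then
\[
H(t\one_{\cJ})=(1-e^{-t})\big(\mu(\cU_{\cJ})e^t-\lambda(\cJ)\big).
\]
Lemma~\ref{lem:H}(i) gives $\lambda(\cJ)>\mu(\cU_{\cJ})$. The constraints of \eqref{eq:kappa} for multiples of indicator vectors therefore read
\[
x(\cJ)\ge1/\log\big(\lambda(\cJ)/\mu(\cU_{\cJ})\big)\qquad\text{whenever }\cU_{\cJ}\text{ is nonempty.}
\]
These are equivalent to the stated constraints, because $N(\cU_{\cJ})\subseteq\cJ$ and $\cU\subseteq\cU_{N(\cU)}$.

It remains to show that they imply all other constraints. By a limiting argument we may assume that $x>0$. Let $p\ge0$ be nonzero with $p\cdot x<1$. Write $p=\sum_it_i\one_{\cJ_i}$ with $t_i>0$, where the $\cJ_i$ are its nested upper level sets. Then $p$ is a convex combination of the points $(p\cdot x)\one_{\cJ_i}/x(\cJ_i)$. Each of these has inner product less than one with $x$, so $H\le0$ there. On the cone generated by the $\one_{\cJ_i}$, each minimum in $H$ is attained at a fixed type. Thus $H$ is convex on that cone, and $H(p)\le0$.
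\end{proof}

\section{Proofs of Results in Section~\ref{sec:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
Take distinct $\theta,\theta'\in\Theta^*$, and put $d:=\theta-\theta'$ and $w:=W(\theta)-W(\theta')$. The equality $D(\theta)=D(\theta')$ gives $\sum_j\lambda_jw_{o_j}=d\cdot\mu$. Fix a policy of finite cost. By Lemma~\ref{lem:identity}, $\bar\cL(\theta)=\bar\cL(\theta')=:\bar\cL$.

Call an action \emph{regular} if it is tight at both price vectors. Call idling at $m$ regular if $\theta_m=\theta'_m=0$. Let $\beta(t)$ be the total server effort spent irregularly, including irregular idling. The long-run average of $\beta$ and the rate of irregular classifications are both at most $K\bar\cL$.

Let $V:=w\cdot X$. A regular classification leaves $V$ unchanged. A regular query at $m$ changes it by $-d_m$ in expectation. The drift of $V$ from arrivals and completions is therefore
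\[
\sum_j\lambda_jw_{o_j}-d\cdot\mu+O(\beta)=O(\beta).
\]
Fix $m$ with $d_m\ne0$. Idling at $m$ is irregular, so the squared jumps of $V$ accrue at expected rate at least $\mu_md_m^2(1-\beta)$.

Put $\varrho:=(1+\|w\|_\infty)(2|\bar X|+3)$ and $f(v):=\sqrt{\varrho^2+v^2}$. The function $f$ is convex, $|f'|\le1$, and $f''\ge1/(3\varrho)$ on $[-\varrho,\varrho]$. When $|X|\le2|\bar X|+1$, the value of $V$ lies in this interval both before and after an arrival or completion. By Taylor's theorem, these events give $f(V)$ a drift of at least
\[
\frac c\varrho\,\one\{|X|\le2|\bar X|+1\}-K\beta .
\]
An irregular classification changes $f(V)$ by at most $\|w\|_\infty$. By Markov's inequality, the indicator has long-run average at least $1/2$. Since $\E f(V(t_n))$ is bounded, averaging gives $\bar\cL\ge c/(|\bar X|+1)$. By \eqref{eq:lower},
\[
C_h(\pi)-F\ge\frac c{|\bar X|+1}+h|\bar X|\ge2\sqrt{ch}-h .\qedhere
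\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Use the job type from the proof of Theorem~\ref{thm:finite} and $M$ copies of the model there, with $L=1$ and $\lambda=M^2$. Then
\[
D(\theta)=\lambda\min\{6,\,4+\min_m\theta_m\}-|\theta|,
\]
whose unique maximizer is $2\cdot\one$. Corollary~\ref{cor:hall} gives $\kappa=1/\log M$.

Under an FCFS policy, $Q_m$ increases at rate at most $\lambda$ and decreases at rate one when it is positive. For $q>\log\lambda$, the drift of $e^{-qQ_m}$ is at least
\[
(1-e^{-q})(e^q-\lambda)\,e^{-qQ_m}-e^q\,\one\{Q_m=0\}.
\]
Idleness at $m$ has a positive loss coefficient. As in \eqref{eq:cover}, the average queue length $\bar Q_m$ therefore satisfies $e^{-q\bar Q_m}\le K_q\bar\cL(\theta)$.

By Theorem~\ref{thm:fcfs}, it suffices to consider policies with $\bar\cL(\theta)=O(h\log(1/h))$. These have $\bar Q_m\ge(1-o(1))q^{-1}\log(1/h)$ for every $m$. Sum over $m$, use \eqref{eq:lower}, and let $q\downarrow\log\lambda$ to obtain
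\[
\liminf_{h\downarrow0}\frac{C^{\FCFS}(h)-F}{h\log(1/h)}\ge\frac M{2\log M}=\frac M2\,\kappa .
\]
Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\end{document}
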